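# Elliptical Versus Linear Trajectories in Two-Dimensional Multi-Agent Persistent Monitoring: Every Minor Axis and Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare elliptical and linear trajectories for persistent monitoring in a planar mission space. Lin and Cassandras state that, for one agent and an infinite horizon, opening a segment into an infinitesimally thin ellipse lowers the uncertainty per unit of covered area. We compute this variation exactly and find that it can have the opposite sign, as it does for the parameters of their own examples. For the total uncertainty, we prove the intended conclusion in a global form. If the inflow and the initial uncertainty do not fall off away from the major axis, the cost is nonincreasing in the minor axis for every finite horizon, every fixed schedule and any number of agents on coaxial ellipses. In a uniform environment, under mild nondegeneracy conditions, it decreases strictly until it equals the minimum over all trajectories. For motion at maximal speed, we obtain an explicit threshold for ellipses to beat the line, the exact order of the gain, and a sharp bound of $\pi$ on the improvement factor.

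## I. Introduction

Mobile sensors are deployed for surveillance and environmental sampling in regions too large to be watched from fixed positions. In *persistent monitoring*, knowledge of each location deteriorates between visits. The agents must therefore keep moving, and the design question is which paths they should follow.

Speed control along a prescribed path is treated in [1], and the one-dimensional optimal control problem in [2]. Lin and Cassandras [3] carried the latter model to the plane and optimized over ellipses. Their justification is [3, Prop. IV.1], which states that, for one agent, the derivative of the cost per unit of covered area with respect to the minor semi-axis $b$ is negative as $b\to0$ and the horizon $T\to\infty$. Ellipses have since been used for data harvesting [4] and for second-order agents [5], where that proposition is the stated reason for choosing them. We know of no later strengthening or correction of it.

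In this paper, we show that the proposition is false as stated and replace it with a stronger comparison for the cost that the monitoring problem actually minimizes. The main result, Proposition IV.1, requires no limit in $b$ or $T$. Its monotonicity statement allows many agents, unequal sensors, and time-varying or random inflow with no symmetry along the major axis. We also compare the ellipse with the line when both are traversed at maximal speed. There the gain of a thin ellipse has order $b^2\log(1/b)$, so no first derivative at $b=0$ can detect it.

The geometric method comes from work on the Kneser–Poulsen problem. Csikós [6] treated continuous expansions of balls, and Bezdek and Connelly [7], [8] treated arbitrary planar expansions by adding two dimensions. Lemma III.1 is a smooth version of their argument, and we claim no novelty for it. Related inequalities for Gaussian convolutions appear in [9], [10]. The property of queueing recursions that we combine with it is known as directional convexity [11].

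Section II formulates the problem and Section III develops a comparison principle. Section IV proves the main result. Section V treats maximal speed, Section VI the cost per unit area, and Section VII an example. Section VIII concludes.

## II. Persistent Monitoring Problem Formulation

Agents $n=1,\dots,N$ have positions $s_n(t)$ in a rectangle $\Omega\subset\mathbb R^2$. A trajectory $s=(s_1,\dots,s_N)$ is *admissible* if all speeds are at most 1. The joint detection probability at $\omega=(x,y)$ is
$$P(\omega,t)=1-\prod_n\big[1-p_n(|\omega-s_n(t)|)\big].$$
The uncertainty starts from $R^0(\omega)$ and obeys
$$\dot R=\begin{cases}0&\text{if }R=0\text{ and }A\le BP,\\ A-BP&\text{otherwise,}\end{cases}\tag{1}$$
where $B>0$, and $A(\omega,t)$ and $R^0(\omega)$ are bounded, measurable and nonnegative on the plane. With $Z(\omega,t)=\int_0^t(A-BP)\,du$, the solution is
$$R(\omega,t)=Z(\omega,t)+\max\Big\{R^0(\omega),\ \max_{0\le\tau\le t}[-Z(\omega,\tau)]\Big\}.\tag{2}$$
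As in [3, Sec. IV], we count all points rather than a finite sample. The problem is
$$\mathbf{P1}:\qquad\min_{s\text{ admissible}}\ J=\int_0^T\!\!\int_\Omega R(\omega,t)\,d\omega\,dt.$$

The first assumption below is in force throughout. The others apply where stated.

**Assumption 1**: Each $p_n$ is continuous and nonincreasing, with $p_n(0)=1$ and $p_n=0$ on $[r_n,\infty)$.

**Assumption 2**: For fixed $x$ and $t$, $A$ and $R^0$ are nondecreasing functions of $|y|$.

**Assumption 3**: $A\in(0,B)$ and $R^0>0$ are constants. The agents share a sensing function $p$ of range $r$, which is $C^2$ on $[0,r]$ and positive on $[0,r)$. For some $\kappa>0$, $e^{\kappa D^2}p(D)$ is nonincreasing.

The linear decay model $p(D)=(1-D/r)^+$ of [3] qualifies, with $\kappa=2/r^2$.

A trajectory is *interior* if all sensing discs remain in $\Omega$. We compare interior trajectories, which corresponds to the absence of a boundary in [3, Sec. IV].

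Under Assumption 3, put $V=\int_{\mathbb R^2}p(|\omega|)\,d\omega$. Since $R\ge R^0+Z$ and $P\le\sum_np_n$, every trajectory, interior or not, satisfies
$$J\ge J_{\min}:=|\Omega|R^0T+\tfrac12\big(A|\Omega|-NBV\big)T^2.\tag{3}$$

## III. Comparison of Agent Trajectories

In this section, trajectories need only be continuous. We say that $s^1$ *expands* $s^0$ if
$$\Delta_{nm}(u,v):=|s^1_n(u)-s^1_m(v)|^2-|s^0_n(u)-s^0_m(v)|^2\ge0$$
for all agents $n,m$ and times $u,v$. The expansion is *strict* if every $\Delta_{nm}$ is positive almost everywhere.

We begin with an identity for finitely many points. Subscripts on $\Phi$ denote partial derivatives.

**Lemma III.1**: *Let $d\in\{1,2\}$, and let $\Phi\in C^2([0,\infty)^I)$ vanish when all its arguments are sufficiently large. Given $z_i^0,z_i^1\in\mathbb R^d$, $i=1,\dots,I$, set*
$$\Delta_{ij}=|z^1_i-z^1_j|^2-|z^0_i-z^0_j|^2,\qquad z_i(\lambda)=(\sqrt{1-\lambda}\,z^0_i,\sqrt\lambda\,z^1_i)\in\mathbb R^{2d}\subseteq\mathbb R^{d+2},$$
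*and $q_i=|w-z_i(\lambda)|^2$. Then*
$$\int_{\mathbb R^d}\Big[\Phi\big((|\omega-z^0_i|^2)_i\big)-\Phi\big((|\omega-z^1_i|^2)_i\big)\Big]d\omega=\frac1\pi\sum_{i<j}\Delta_{ij}\int_0^1\!\!\int_{\mathbb R^{d+2}}\Phi_{ij}(q)\,dw\,d\lambda.\tag{4}$$

**Proof**. Let $H(\lambda)=-\frac1\pi\int\sum_j\Phi_j(q)\,dw$. At $\lambda=0$ and $\lambda=1$, the points lie in a $d$-dimensional subspace. Integrate over its orthogonal plane in polar coordinates and use
$$-\int_0^\infty\sum_j\Phi_j(q+u\mathbf 1)\,du=\Phi(q).$$
This shows that the left side of (4) is $H(0)-H(1)$.

The function $H$ is continuous, and for $0<\lambda<1$,
$$H'=\frac2\pi\sum_{i,j}\int\Phi_{ij}\,(w-z_i)\cdot\dot z_i\,dw.$$
Since $\Phi_i(q)$ has compact support in $w$,
$$0=\int\dot z_i\cdot\nabla_w\Phi_i\,dw=2\sum_j\int\Phi_{ij}\,(w-z_j)\cdot\dot z_i\,dw.$$
Subtracting and symmetrizing gives
$$H'=-\frac2\pi\sum_{i<j}(z_i-z_j)\cdot(\dot z_i-\dot z_j)\int\Phi_{ij}\,dw.$$
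The scalar product equals $\Delta_{ij}/2$, which proves (4). ∎

To apply this identity, we smooth the model with a parameter $\eta>0$. Let $\phi$ be smooth and convex, with $\phi=0$ on $(-\infty,0]$ and $\phi'=1$ on $[\eta,\infty)$. For a smooth probability density $\chi$ supported in $[1,2]$, let
$$f_n(q)=\int p_n(\sqrt{q+\eta v})\,\chi(v)\,dv.$$
Then $f_n$ is smooth and nonincreasing, and vanishes for $q\ge r_n^2$. As $\eta\to0$, we have $\phi(x)\to x^+$ and $f_n(D^2)\to p_n(D)$ uniformly. Under Assumption 3, the common function $f$ satisfies $f'\le-\kappa f$, and $D\mapsto f(D^2)$ has Lipschitz constant at most $\operatorname{Lip}(p)$.

**Proposition III.2**: *Let $s^0,s^1$ be interior, and suppose that either*

*(a) $A$ and $R^0$ do not depend on $\omega$, and $s^1$ expands $s^0$; or*

*(b) Assumption 2 holds, and $s^j_n(t)=(x_n(t),b_jy_n(t))$ with $0\le b_0\le b_1$.*

*Then, at every time $t$, $\int_\Omega R(\omega,t)\,d\omega$ is no larger under $s^1$ than under $s^0$.*

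**Proof**. Put $h=t/K$, $t_k=kh$ and $A_k=\int_{t_{k-1}}^{t_k}A\,du$. In case (a), define functions of variables $q_{nk}\ge0$ by $Q_0=R^0$ and
$$Q_k=\phi(Q_{k-1}+e_k),\qquad e_k=A_k-hB+hB\prod_n[1-f_n(q_{nk})].\tag{5}$$
Each $e_k$ has nonnegative first derivatives and nonnegative mixed second derivatives. Sums preserve this property. So does composition with $\phi$, because $(\phi\circ F)_{ij}=\phi''F_iF_j+\phi'F_{ij}$. Hence $Q_K$ has it.

Let $\Phi$ be $Q_K$ minus its value when all $f_n$ are replaced by 0. Apply (4) with $d=2$ and centers $s^j_n(t_k)$. The right side is nonnegative, and both terms on the left vanish outside $\Omega$. Thus $\int_\Omega Q_K$ is no larger under $s^1$.

As $\eta\to0$, (5) becomes $Q_k=(Q_{k-1}+e_k)^+$. Its solution is (2) with $Z$ replaced by the partial sums of the $e_k$. Letting $K\to\infty$ proves (a), by bounded convergence.

In case (b), fix $x$ and use $d=1$. Take centers $b_jy_n(t_k)$, and replace $f_n(q_{nk})$ by $f_n(q_{nk}+(x-x_n(t_k))^2)$. Add a variable $q_0=y^2$, with center 0 in both configurations. All $\Delta_{ij}$ are then nonnegative.

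By Assumption 2, $R^0$ and $A_k$ are nondecreasing in $q_0$. Smooth them in $q_0$ using $\chi$. The resulting functions are nondecreasing and converge boundedly for almost every $y$. The preceding argument now applies, since the term subtracted from $Q_K$ depends only on $q_0$ and has no mixed derivatives. Integrating over $x$ completes the proof. ∎

Strict inequalities require a lower bound on (4) that survives the approximation.

**Lemma III.3**: *Under Assumption 3, let $t,c>0$ and $\alpha\ge0$, and let $\mathcal T$ be $[0,t]$ or $\{t\}$. Define*
$$M_s(\omega)=\max_{\tau\in\mathcal T}\int_0^\tau\Big[\sum_np(|\omega-s_n(u)|)-\alpha\Big]du,\qquad W(s)=\int_{\mathbb R^2}(M_s-c)^+d\omega.$$
*If $s^1$ expands $s^0$, then $W(s^1)\le W(s^0)$. The inequality is strict if the expansion is strict and $W(s^0)>0$.*

**Proof**. Use the same grid, with $\eta=1/K$ and $\mathcal K=\{k:t_k\in\mathcal T\}$. Set
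$$Y_k=h\sum_{l=1}^k\Big[\sum_nf(q_{nl})-\alpha\Big],\qquad M=\frac1K\log\Big(\frac1{|\mathcal K|}\sum_{k\in\mathcal K}e^{KY_k}\Big),\qquad\Phi=\phi(M-c).$$
Then $\Phi=0$ when all $q_{nl}\ge r^2$. With $d=2$, the left side of (4) tends to $W(s^0)-W(s^1)$ as $K\to\infty$.

Draw $k^*\in\mathcal K$ with probabilities proportional to $e^{KY_k}$. For $i=(n,l)$, put $G_i=\Pr(k^*\ge l)$ and $m_i=hG_if(q_i)\in[0,h]$. Differentiation gives, for $i\ne j$,
$$M_i=hG_if'(q_i),\qquad M_{ij}=Kh^2f'(q_i)f'(q_j)\big[\min(G_i,G_j)-G_iG_j\big]\ge0.$$
Therefore
$$\Phi_{ij}\ge\kappa^2\phi''(M-c)\,m_im_j\ge0,\tag{6}$$
which proves the weak inequality.

Now assume the conditions for strictness. Since $e^{-KM}=\mathbb E\,e^{-KY_{k^*}}$, Jensen's inequality gives $M\le\mathbb E\,Y_{k^*}\le\sum_im_i$. Hence $\sum_im_i\ge c$ wherever $\phi''(M-c)>0$.

Choose $\varepsilon>0$ so that the compact sets $\{\Delta_{nm}\le\varepsilon\}\subset[0,t]^2$ have total area less than $c^2/2$. For large $K$, it follows that $h^2\#\{(i,j):\Delta_{ij}\le\varepsilon\}\le c^2/2$. Thus, wherever $\phi''(M-c)>0$,
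$$\sum_{i<j}\Delta_{ij}m_im_j\ge\frac\varepsilon2\Big[\Big(\sum_im_i\Big)^2-\frac{c^2}2\Big]\ge\frac{\varepsilon c^2}4.\tag{7}$$

There is a point $\omega_0$ with $M_{s^0}(\omega_0)>c$. Moreover, $M$ is Lipschitz in $w$ and in the centers, with constant $\Lambda=Nt\operatorname{Lip}(p)$. So there is a $\delta\in(0,1)$, independent of large $K$, such that $M>c+\eta$ whenever $|w-(\omega_0,0)|<\delta$ and $\lambda<\delta$.

Along any line through this ball, $\phi'(M-c)$ passes from 1 to 0. The integral of $\phi''(M-c)$ on that line is therefore at least $1/\Lambda$. Integrating over parallel lines in $\mathbb R^4$, and using (4), (6) and (7), we obtain
$$W(s^0)-W(s^1)\ge\frac{\kappa^2\varepsilon c^2\delta^4}{3\Lambda}>0.\qquad∎$$

## IV. Linear vs Elliptical Agent Trajectories

Consider ellipses with a common axis:
$$s^b_n(t)=\big(X_n+a_n\cos\rho_n(t),\ b\,\zeta_n\sin\rho_n(t)\big),\qquad\zeta_n>0,\quad b\ge0.$$
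Agents may share an ellipse, and $b=0$ gives linear trajectories. The continuous schedules $\rho_n$ are held fixed as $b$ varies, as they are in the derivative calculations of [3]. They may include stops and reversals.

Speeds are nondecreasing in $b$, so if $s^{b'}$ is admissible, then so is $s^b$ for $b<b'$. Write $J(b)$ for the cost of $s^b$.

**Proposition IV.1 (main result)**: *Let $N\ge1$, $T>0$ and $0\le b<b'$, with $s^b$ and $s^{b'}$ interior.*

*(i) Under Assumption 2, $J(b')\le J(b)$.*

*(ii) Under Assumption 3, suppose that each $\rho_n$ is strictly monotone and that no two of the functions $\zeta_n\sin\rho_n$ agree on an interval. Then*
$$J(b')<J(b)\quad\Longleftrightarrow\quad J(b)>J_{\min}.$$
*In particular, either the linear trajectory $s^0$ is optimal among all planar trajectories, or every interior $s^b$ with $b>0$ is strictly better.*

**Proof**. Part (i) follows by integrating Proposition III.2(b) over time. The forward implication in (ii) follows from (3). For the converse, note that $s^{b'}$ expands $s^b$, since
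$$\Delta_{nm}(u,v)=(b'^2-b^2)\big(\zeta_n\sin\rho_n(u)-\zeta_m\sin\rho_m(v)\big)^2.$$
For fixed $u$, this vanishes at finitely many $v$, so the expansion is strict. There are two cases.

*Case 1: Under $s^b$, distinct agents are always at least $2r$ apart.* This includes $N=1$. The same separation holds under $s^{b'}$, so $P=\sum_np_n$ for both trajectories. By (2), both satisfy
$$J=J_{\min}+B\int_0^TW_t\,dt,$$
where $W_t$ is the functional of Lemma III.3 with $\mathcal T=[0,t]$, $\alpha=A/B$ and $c=R^0/B$. If $J(b)>J_{\min}$, then $W_t(s^b)>0$ on a set of times of positive measure. The lemma gives $J(b')<J(b)$.

*Case 2: Two agents are at some time less than $2r$ apart.* The times at which all $\zeta_n\sin\rho_n$ are distinct form an open dense set. Choose such a time $u<T$ at which the closest pair $n,m$ is less than $2r$ apart.

Take $r'<r$, larger than half their distance, with $Np(r')<A/B$. Let $w_0\in\mathbb R^4$ project onto their midpoint and lie at distance $r'$ from both. No other agent is nearer to that midpoint, since $n,m$ are the closest pair. Hence $BP<A$ at $w_0$, while agents $n$ and $m$ both have positive detection probability there.

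By continuity, there is a $\delta>0$ such that the interpolated configuration of Lemma III.1 satisfies
$$A-BP>2\delta,\qquad p_n,p_m>2\delta,\qquad\Delta_{nm}(v,v)>\delta$$
whenever $|w-w_0|<\delta$, $\lambda<\delta$ and $v\in[u,u+\delta]\subset[0,T]$.

Fix $t\in(u,u+\delta)$, and use (5) with $\eta$ sufficiently small relative to $h$. For these $w$ and $\lambda$, every step with $t_k\in[u,t]$ has $e_k>h\delta>\eta$, so $\phi'=1$ at all such steps. For the indices $i=(n,k)$ and $j=(m,k)$, we obtain
$$\Phi_{ij}=hBf'(q_{nk})f'(q_{mk})\prod_{l\ne n,m}[1-f(q_{lk})]\ge h(B-A)\kappa^2\delta^2.$$
There are at least $(t-u)/h$ such steps, and all other terms in (4) are nonnegative. Thus (4) is at least a fixed positive multiple of $t-u$. This bound survives $\eta\to0$ and $K\to\infty$. Proposition III.2 is therefore strict on $(u,u+\delta)$, and $J(b')<J(b)$. ∎

**Remark 1**. Random inflow is left open in [3, Remark 2]. Part (i) holds on every sample path satisfying Assumption 2. It also holds for $\mathbb EJ$ when $R^0$ is constant and the processes $A(\omega,\cdot)$ have a common law, whatever their spatial correlation. Indeed, by (2), $\mathbb ER(\omega,t)$ is unchanged if all these processes are replaced by one common copy.

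**Remark 2**. Let $N=1$, with $A$ and $R^0$ independent of $\omega$. Then any admissible periodic interior trajectory is matched or beaten, for every $T$, by unit-speed motion around a convex curve with the same period, provided that this motion is also interior.

To see this, append a third coordinate with speed $\sqrt{1-|\dot s|^2}$, reversing it once so that the curve closes. Sallee's theorem [12] states that every closed unit-speed space curve has a closed convex unit-speed plane curve of the same length whose corresponding chords are at least as long. Now apply Proposition III.2(a). This use of Sallee's theorem follows [13, Prop. 5.2].

## V. Elliptical Trajectories at Maximal Speed

With a common schedule, the linear agent moves more slowly than the elliptical one. We now let both move at speed 1. Here and in Section VI, $N=1$, Assumption 3 holds, and $\Omega$ is large enough for the motions to be interior.

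For $0\le b\le a$, let $\gamma_b:[0,1]\to\mathbb R^2$ be one constant-speed counterclockwise lap, starting from $(a,0)$, of the centered ellipse with semi-axes $a,b$. Let $L_b$ be its length. Thus $\gamma_0$ sweeps a segment back and forth, and $L_0=4a$.

For a probability measure $\mu$, write $p*\mu(\omega)=\int p(|\omega-z|)\,d\mu(z)$, and define the *removal rate*
$$C(\mu)=\int_{\mathbb R^2}\min\{A,Bp*\mu\}\,d\omega=BV-\int_{\mathbb R^2}(Bp*\mu-A)^+d\omega.$$
Suppose a trajectory has period $\tau$ and occupation measure $\mu$. An increment of $Z$ over a time $u$ differs from $u(A-Bp*\mu)$ by at most $B\tau$. Hence (2) gives
$$|R(\omega,t)-t(A-Bp*\mu)^+|\le R^0+B\tau,\tag{8}$$
and therefore
$$\big|J-\tfrac12T^2\big(A|\Omega|-C(\mu)\big)\big|\le|\Omega|(R^0+B\tau)T.\tag{9}$$
A larger removal rate thus yields a smaller cost for all large $T$.

Let $\mu_b$ be the occupation measure of $\gamma_b$. Put $\bar p_b=p*\mu_b$, $C_b=C(\mu_b)$, $\beta=b/a$, and
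$$A^*=B\max\bar p_0=\frac Ba\int_0^ap(D)\,dD.$$

**Proposition V.1**:

*(i) If $A\ge A^*$, the linear sweep solves **P1** up to an error $O(T)$.*

*(ii) If $A<A^*$, then $C_b>C_0$ for all $b\in[0.3a,a]$. Moreover, with the constant $c_0>0$ in (12),*
$$C_b-C_0=(c_0+o(1))\,\beta^2\log(1/\beta)\qquad(b\to0).$$
*For every $b\in(0,a]$, some admissible periodic motion around the ellipse, possibly at variable speed, has removal rate above $C_0$.*

*(iii) In all cases,*
$$\cos(\pi/8)\le C_b/C_0\le L_b/(2a)\le\pi,$$
*and the bound $L_b/(2a)$ is best possible for each $b>0$. For every sufficiently small $\beta>0$, there are a sensor and an inflow $A<A^*$ with $C_b<C_0$.*

The last statement shows that a guarantee of improvement at maximal speed, valid for all sensors, needs some lower bound on $b/a$. We first establish the required geometry.

**Lemma V.2**: *For $0<b\le a$, $\gamma_b$ expands $\cos(\pi/8)\gamma_0$. If $b\ge0.3a$, it strictly expands $\gamma_0$.*

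**Proof**. Let $E=L_b/(4a)$. A quarter of the ellipse is longer than its chord, so $E>\sqrt{1+\beta^2}$.

Folding the lower half onto the upper half does not increase distances, and $\gamma_0(1-u)=\gamma_0(u)$. It therefore suffices to consider an arc of the upper half, of length $\sigma$. The corresponding points of $\gamma_0$ are $\sigma/E$ apart.

Suppose first that the arc contains the top point. The quantity $|dx/d\sigma|$ decreases strictly from the top to either end, and its mean over a quarter is $1/E$. The horizontal extent of the arc is thus at least $\sigma/E$, with strict inequality for almost all such arcs.

Otherwise, we may parametrize the arc by $(a\cos\theta,b\sin\theta)$, with $0\le\theta_1\le\theta<\pi/2$. The chord from $\theta_1$ to $\theta$ is parallel to the tangent at $(\theta_1+\theta)/2$. Its angle $\vartheta$ with the tangent at $\theta$ is therefore at most the angle between the tangents at $\theta/2$ and $\theta$. With $\xi=\tan(\theta/2)$ and $u=\xi/\beta$, this gives
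$$\tan\vartheta\le\frac{u(1+\xi^2)}{1-\xi^2+2u^2}.$$

Put $c=\max\{\beta,\sqrt2-1\}$. If $cu\ge1$, the right side is at most $1/u\le c$. Otherwise $v=cu\in[\xi,1)$, and the right side is at most
$$c\,\frac{v(1+v^2)}{c^2(1-v^2)+2v^2}\le c,$$
because $v(1-v)/(1+v)\le(\sqrt2-1)^2\le c^2$.

Chord length grows with arc length at rate $\cos\vartheta$. Hence the chord is at least
$$\frac\sigma{\sqrt{1+c^2}}=\frac{\sigma}{\max\{\sqrt{1+\beta^2},\sec(\pi/8)\}}\ge\cos(\pi/8)\frac\sigma E.$$
It exceeds $\sigma/E$ whenever $E>\sec(\pi/8)=1.0823\ldots$. For $a=1$ and $b=0.3$, the inscribed polygon through $(1,0)$, $(0.96,0.084)$, $(0.8,0.18)$ and $(0,0.3)$ gives $E>1.088$. Finally, $E$ increases with $\beta$. ∎

**Proof of Proposition V.1**. We have $C_0=BV$ exactly when $A\ge A^*$. Part (i) follows from (3) and (9).

Apply Lemma III.3 with $t=1$, $\mathcal T=\{1\}$, $\alpha=0$ and $c=A/B$. It shows that expanding a path never lowers its removal rate, and that a strict expansion raises any rate below $BV$. Lemma V.2 now gives the first claim of (ii).

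*Thin ellipses.* The classical expansion $L_b=4a+2a\beta^2\log(1/\beta)+O(\beta^2)$ gives
$$\epsilon_b:=1-4a/L_b\sim\tfrac12\beta^2\log(1/\beta).$$
The projection of $\mu_b$ onto the major axis is
$$(1-\epsilon_b)\mu_0+\epsilon_b\nu_b,\tag{10}$$
where $\nu_b$ is the probability measure with density proportional to $\sqrt{1+\beta^2x^2/(a^2-x^2)}-1$. This expression is $O(\beta^2)=o(\epsilon_b)$ on compact subsets of $(-a,a)$. Hence $\nu_b$ converges weakly to the measure $\nu$ with mass $1/2$ at each endpoint.

By Assumption 3, the gradient of $\omega\mapsto p(|\omega|)$ has bounded variation. Averaging its translates by $(0,\pm y)$, with $|y|\le b$, therefore changes this function by $O(b^2)$ in $L^1$. It follows that
$$\bar p_b=\bar p_0+\epsilon_b(p*\nu-\bar p_0)+o(\epsilon_b)\qquad\text{in }L^1(\mathbb R^2).\tag{11}$$

Let $S=\{B\bar p_0>A\}$ and $U(x)=\int_Sp(|\omega-(x,0)|)\,d\omega$. The set $\{B\bar p_0=A\}$ is null, because $\bar p_0$ decreases strictly in $|y|$ wherever it is positive. By (11) and dominated convergence, the stated expansion holds with
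$$c_0=\frac B2\Big[\frac1a\int_0^aU(x)\,dx-U(a)\Big].\tag{12}$$

To prove $c_0>0$, put $k_y(x)=p(\sqrt{x^2+y^2})$. Since $\bar p_0$ is a nonincreasing function of $|x|$, the horizontal sections of $S$ are intervals $(-\ell_y,\ell_y)$. For $x\ge0$,
$$-U'(x)=\int\big[k_y(\ell_y-x)-k_y(\ell_y+x)\big]dy,$$
and the bracket is nonnegative. When $\ell_y>0$, the bracket is positive near $x=\min(\ell_y,a)$, because at that point $k_y(\ell_y-x)\ge\bar p_0(\ell_y,y)=A/B>0$. As $S$ is open and nonempty, $U$ is nonincreasing and nonconstant on $[0,a]$. Hence $c_0>0$.

*Variable speed.* Lift $\gamma_0$ vertically to the ellipse, using the upper half on one leg and the lower half on the other. This is a strict expansion, so its occupation measure $\tilde\mu$ satisfies $C(\tilde\mu)>C_0$.

For small $\delta>0$, the measure $\mu=(1-\delta)\tilde\mu+\delta\mu_b$ has $C(\mu)\ge(1-\delta)C(\tilde\mu)>C_0$. Its density $m$ with respect to arc length is continuous and at least $\delta/L_b$. Moving at speed $\delta/(L_bm)\le1$ realizes $\mu$. This completes (ii).

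*The bounds in (iii).* Shrink a uniformly occupied segment by a factor $\theta\le1$. The new mean detection probability at $(\theta x,y)$ is at least the old one at $(x,y)$. The new removal rate is therefore at least $\theta$ times the old one. With Lemma V.2, this gives $C_b\ge\cos(\pi/8)C_0$.

The straight path $u\mapsto(L_bu,0)$ expands $\gamma_b$. Shrinking it by $\theta=2a/L_b$ gives $C_0\ge(2a/L_b)C_b$. For $r<b^2/a$, letting $A\to0$ makes $C_b/C_0$ tend to the ratio of sensed areas, $2rL_b/(4ar+\pi r^2)$. Letting $r\to0$ proves sharpness.

*The example in (iii).* The open disc of radius $r=a/4$ about $(3a/4,0)$ contains all points of the ellipse with $a/2+2a\beta^2<x<a$. By (10), its $\mu_b$-measure is at least $1/4+\epsilon_b/4-o(\epsilon_b)$, which exceeds $1/4$ for small $\beta$.

The sensors $p(D)=(1-(D/r)^k)^+e^{-D^2/k}$, for integers $k\ge2$, satisfy Assumption 3 and tend to 1 on $[0,r)$. For large $k$, we therefore have $\max\bar p_b>1/4\ge\max\bar p_0$. At $A=A^*$, this gives $C_b<BV=C_0$. By continuity, $C_b<C_0$ also holds for slightly smaller $A$. ∎

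## VI. Uncertainty per Unit Area

We now turn to the metric of [3, Prop. IV.1]. Define $\varrho\in(0,r)$ by $Bp(\varrho)=A$. After one lap, the effective coverage region $\Xi_b$ consists of the points at distance less than $\varrho$ from the ellipse. Let $\Psi_b$ be its area, and let $R_b$ be the uncertainty under $s(t)=\gamma_b(t/L_b)$, extended periodically. The metric is
$$\hat J(b)=\frac1{\Psi_b}\int_0^T\!\!\int_{\Xi_b}R_b\,d\omega\,dt.$$
With $g=(A-B\bar p_0)^+$, define a boundary average and an interior average:
$$g_1=\frac2{\pi a}\int_{-a}^ag(x,\varrho)\sqrt{1-x^2/a^2}\,dx,\qquad g_2=\frac1{\Psi_0}\int_{\Xi_0}g\,d\omega.$$

**Proposition VI.1**: *As $T\to\infty$ and $b\to0^+$ jointly,*
$$\frac{\hat J(b)-\hat J(0)}{bT^2}\longrightarrow\frac{\pi a}{2\Psi_0}(g_1-g_2).\tag{13}$$
*For fixed $a$ and $p$, the limit is negative when $A/B$ is close to 1. It is positive whenever*
$$\frac1{\sqrt{r^2-\varrho^2}}>\frac1a+\frac4{\pi\varrho},\tag{14}$$
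*and in particular whenever $A/B$ is sufficiently small.*

**Proof**. The function
$$\psi_b(\omega,v)=\int_0^v\big[p(|\omega-\gamma_b(u)|)-\bar p_b(\omega)\big]du$$
is 1-periodic and 1-Lipschitz in $v$, and
$$Z_b(\omega,t)=t(A-B\bar p_b)-BL_b\,\psi_b(\omega,t/L_b).$$
On each half lap, arc length exceeds horizontal travel by at most $(L_b-4a)/2$. Hence $|\gamma_b-\gamma_0|\le b+(L_b-4a)/2$, and $\psi_b-\psi_0=O(b)$ uniformly. Therefore
$$\sup_{\tau\le t}|Z_b(\omega,\tau)-Z_0(\omega,\tau)|\le Bt|\bar p_b-\bar p_0|+O(b+t\epsilon_b).$$
By (2), (11) and $\epsilon_b=o(b)$,
$$\int_0^T\!\!\int_\Omega|R_b-R_0|\,d\omega\,dt=O(bT+\epsilon_bT^2)=o(bT^2).\tag{15}$$

For $b<\varrho$, $\Xi_b$ is the $\varrho$-neighborhood of the filled ellipse, so it contains $\Xi_0$. Steiner's formula gives
$$\Psi_b=\pi ab+\varrho L_b+\pi\varrho^2=\Psi_0+\pi ab+o(b).$$
The set $\Xi_b\setminus\Xi_0$ contains
$$\{(x,y):|x|<a,\ \varrho\le|y|<\varrho+b\sqrt{1-x^2/a^2}\},$$
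whose area is $\pi ab$. The remainder has area $o(b)$. Using (8), (15) and the continuity of $g$, we obtain
$$\Psi_b\hat J(b)-\Psi_0\hat J(0)=\tfrac12\pi abT^2(g_1+o(1)),\qquad\hat J(0)=\tfrac12T^2(g_2+o(1)).$$
These relations prove (13).

For the sign, write $A-g=\min\{A,B\bar p_0\}$. On the line $y=\varrho$, this is at most $A\sqrt{r^2-\varrho^2}/a$. At every $\omega$, it is at least $A\mu_0\{z:|\omega-z|<\varrho\}$, whose integral over $\Xi_0$ is $A\pi\varrho^2$. Thus
$$g_1-g_2\ge A\Big[\frac{\pi\varrho}{4a+\pi\varrho}-\frac{\sqrt{r^2-\varrho^2}}a\Big].\tag{16}$$
The right side is positive under (14), which holds as $A/B\to0$ because $\varrho\to r$.

As $A/B\to1$, we have $\varrho\to0$, and
$$\frac{g_1-g_2}B\longrightarrow\frac1a\int_0^a\bar p_0(x,0)\Big[1-\frac4\pi\sqrt{1-x^2/a^2}\Big]dx.$$
The bracket is strictly increasing with mean zero, while $\bar p_0(x,0)$ is nonincreasing and nonconstant. The integral is therefore negative. ∎

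**Remark 3**. Under (14), $\hat J(b)>\hat J(0)$ for all small $b>0$ and large $T$, although both assumptions of [3, Prop. IV.1] hold. The conclusion is the same if the linear agent follows the horizontal projection of the elliptical motion, since (15) also holds for that projection.

The discrepancy can be traced to [3, eq. (25)]. There the boundary terms are canceled using $1/\sin\vartheta$ as the limiting derivative of the polar radius of the ellipse. The correct limit is $1/|\sin\vartheta|$, so the contributions of the two sides add.

## VII. Numerical Example

Take the linear decay sensor and the values $r=4$, $A=0.2$, $B=6$, $R^0=2$ and $a=5$ from [3, Sec. VII], in a sufficiently large mission space.

Then $\varrho=58/15$, and (16) gives $g_1-g_2>0.034$. A thin ellipse therefore *raises* the long-run cost per unit area. In fact, (14) holds for every $a\ge1.55$.

On the other hand, $A^*=2.4>A$. By Proposition V.1, a unit-speed ellipse *lowers* the total cost for all large $T$, both for small $b>0$ and for every $b\in[1.5,5]$. The two metrics disagree because the area added to $\Xi_b$ is more poorly served than the average point of $\Xi_0$, whereas $J$ counts that area under both trajectories.

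## VIII. Conclusion

The advantage of elliptical over linear trajectories holds for the total uncertainty, although it can fail for the uncertainty per unit area. With fixed schedules, it holds for every minor axis, horizon and team size. In the uniform nondegenerate case, it is strict unless the global optimum has already been reached. At maximal speed, the threshold $A^*$ determines whether the long-run removal rate of the line can be improved.

These results concern interior trajectories in a continuous mission space. They do not cover finite target sets or ellipses with unrelated axes. It also remains open whether, for the linear decay sensor and $A<A^*$, the unit-speed ellipse wins throughout $0<b<0.3a$.
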